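\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathbf{I}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The spectrum of the BFGS matrix at a nonsmooth minimum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the BFGS method is applied to a nonsmooth function, its matrix is observed to vanish on the space $\V$ spanned by the jumps of the gradient at the minimum, and nowhere else. Lewis and Overton asked for a proof, and Gebken's convergence theory takes this behavior as a hypothesis. In this article, we determine when it occurs at a nondegenerate minimum of a maximum of smooth functions. The dimension, the number of pieces, the initial matrix, and the Wolfe steps are arbitrary, and the pieces may be nonconvex with curved interfaces. If the objective values converge with linear rate $\rho$, then $\dim\V$ eigenvalues vanish with rate $\rho$ and all others vary subexponentially if and only if the predicted decreases also have rate $\rho$. In that case, the span of the corresponding eigenvectors converges to $\V$. This follows from two-sided eigenvalue bounds that hold for every run near the minimum. They are based on an identity which shows that the BFGS matrix retains all previous gradients. We also show that the remaining eigenvalues need not be bounded away from zero: one of them can vanish like $1/k$, which matches our lower bound.
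\end{abstract}

\noindent\textbf{Keywords:} Nonsmooth optimization, quasi-Newton, BFGS, partial smoothness

\noindent\textbf{MSC Classification:} 90C30, 90C53, 65K05

\section{Introduction} \label{sec:intro}

The BFGS method generates iterates $x^{k+1} = x^k - t_k H_k \nabla f(x^k)$, where the positive definite matrix $H_k$ is built from differences of gradients. Although it was designed for smooth functions, it is a successful solver for nonsmooth problems, and the experiments of Lewis and Overton \cite{LO2013} suggest a reason. Near a typical nonsmooth minimum $x^*$, the space splits into a subspace $\V$, along which $f$ has a kink, and its orthogonal complement $\U$, along which $f$ is smooth to first order \cite{L2002}. The method is not given this splitting, but it appears to find it: $\dim\V$ eigenvalues of $H_k$ vanish together with the error, their eigenvectors line up with $\V$, and the other eigenvalues keep a moderate size. The fourth part of Challenge 7.1 in \cite{LO2013} asks for a proof that the eigenvectors of the vanishing eigenvalues identify $\V$.

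Most of the existing theory concerns the iterates instead of the matrices. Certain unbounded piecewise linear functions were treated in \cite{LZ2015,XW2017}, and the Euclidean norm in \cite{GL2018}. Recently, Xie \cite{X2026} proved convergence for several classes of convex functions, including all norms and, locally, nondegenerate maxima of smooth functions in the plane. The same article contains convex examples with non-critical limits. It also shows that the means of $1/(\nabla f(x^k)^\top H_k \nabla f(x^k))$ diverge, but this does not determine the number of small eigenvalues or their eigenvectors. To our knowledge, the full spectrum has only been described for explicitly solvable runs \cite{LO2013,X2026} and near attracting orbits of specially constructed functions \cite{C2026}. Our starting point is the work of Gebken \cite{G2025}, who turned the observed spectrum into a hypothesis, called Behavior (B1), and derived criticality of the limit from it. This hypothesis requires that the iterates converge, that every smooth piece is visited infinitely often (B1.3), that the $n - \dim\V$ largest eigenvalues stay in a compact subset of $(0,\infty)$ (B1.4), and that $H_k v \to 0$ for $v \in \V$ (B1.5). Whether the BFGS method behaves in this way, at least in a constant fraction of its iterations, is the first open question of \cite{G2025}.

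The difficulty lies in bounding $H_k$ from above. The secant equation makes $H_{k+1}$ small on the latest jump of the gradient, but each later update applies an oblique projection that might destroy this property. In the smooth case, upper bounds are obtained by comparing the trace and the determinant of $H_k^{-1}$ \cite{P1976,BN1989}. When eigenvalues of exponentially different sizes are present, these two numbers do not determine the individual eigenvalues.

We obtain upper bounds from an exact recursion for the part of $H_k$ that is complementary to the search direction (Lemma \ref{lem:identity}). To describe its consequences, let $e_k = f(x^k) - f(x^*)$ be the error, let $d_k = -\nabla f(x^k)^\top (x^{k+1} - x^k)$ be the predicted decrease, and let $\lambda_1^k \leq \dots \leq \lambda_n^k$ be the eigenvalues of $H_k$. For a large class of nonsmooth functions, we first compare $H_k^{-1}$ with
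\begin{align*}
    \id + \sum_{j=0}^k \frac{\nabla f(x^j) \nabla f(x^j)^\top}{e_j}
\end{align*}
(Theorem \ref{thm:bundle}). In this sense, the BFGS matrix stores a bundle of all previous gradients. For nondegenerate maxima of smooth functions, we then show that the method has to explore the pieces again and again, which yields two-sided bounds for all eigenvalues (Theorem \ref{thm:bounds}). These bounds lead to our main result (Theorem \ref{thm:main}): if $x^k \to x^*$ and $e_k^{1/k} \to \rho \in (0,1)$, then
\begin{align*}
    d_k^{1/k} \to \rho
    \qquad \Longleftrightarrow \qquad
    (\lambda_j^k)^{1/k} \to
    \begin{cases}
        \rho, & j \leq \dim\V, \\
        1, & j > \dim\V,
    \end{cases}
\end{align*}
and in this case, the eigenvectors of the first group identify $\V$. For the strongly convex test functions of \cite{G2025} and initial points near $x^*$, convergence does not have to be assumed. A linear rate of the decreases $f(x^k) - f(x^{k+1})$ alone implies $x^k \to x^*$, (B1.3), (B1.5), and (B1.4) up to subexponential factors (Theorem \ref{thm:convex}). These factors cannot be removed. For a maximum of two convex quadratics on $\R^3$, we construct a Q-linearly convergent run with $\dim\V = 1$ and $k\lambda_2^k \to 3/2$ (Theorem \ref{thm:example}). Thus (B1.4) is false in general, even for a fraction of the iterations.

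We do not prove that the BFGS method converges linearly, and the existence of the above limits is more than the R-linear convergence in the third part of the challenge in \cite{LO2013}. Our results reduce the behavior of the matrices, without loss, to that of two scalar sequences. Theorems \ref{thm:bundle} and \ref{thm:bounds} need no assumption on the rate.

Section \ref{sec:prelim} fixes the notation and the function classes. Section \ref{sec:memory} deals with the memory of the update and Section \ref{sec:spectrum} with the spectrum. Criticality is treated in Section \ref{sec:critical}, the counterexample in Section \ref{sec:example}, and open questions in Section \ref{sec:outlook}.

\section{Preliminaries} \label{sec:prelim}

We write $[v] := vv^\top$ and, for a positive semidefinite matrix $A$, $\|v\|_A^2 := v^\top A v$. The symbol $\preceq$ denotes the semidefinite order, $\|\cdot\|$ the Euclidean or spectral norm, and $P_\V$ the orthogonal projection onto a subspace $\V$. A function is $\mathcal{C}^{1,1}$ if its derivative exists and is locally Lipschitz continuous.

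\subsection{The BFGS method}

Let $f : \R^n \to \R$ be locally Lipschitz continuous and fix $0 < c_1 < c_2 < 1$. A \emph{run} is an infinite sequence $(x^k,H_k)_{k \geq 0}$ with the following properties. The matrix $H_0$ is symmetric and positive definite, the gradients $g^k := \nabla f(x^k)$ exist and are nonzero, and $s^k := x^{k+1} - x^k = -t_k H_k g^k$ with $t_k > 0$. With
\begin{align*}
    y^k := g^{k+1} - g^k, \qquad
    q_k := \|g^k\|_{H_k}^2, \qquad
    d_k := -(g^k)^\top s^k = t_k q_k, \qquad
    \tau_k := (y^k)^\top s^k,
\end{align*}
the steps satisfy the Wolfe conditions
\begin{align} \label{eq:wolfe}
    f(x^k) - f(x^{k+1}) \geq c_1 d_k, \qquad \tau_k \geq (1-c_2) d_k,
\end{align}
and the matrices are updated by
\begin{align} \label{eq:H}
    H_{k+1} = \Big(\id - \frac{s^k (y^k)^\top}{\tau_k}\Big) H_k \Big(\id - \frac{y^k (s^k)^\top}{\tau_k}\Big) + \frac{[s^k]}{\tau_k}.
\end{align}
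All $H_k$ are positive definite, and $B_k := H_k^{-1}$ satisfies (see \cite{NW2006}, Chapter 6)
\begin{align} \label{eq:B}
    B_{k+1} = B_k - \frac{[g^k]}{q_k} + \frac{[y^k]}{\tau_k},
    \qquad
    \frac{\det B_{k+1}}{\det B_k} = \frac{q_k \tau_k}{d_k^2} \geq (1-c_2) \frac{q_k}{d_k}.
\end{align}
Together with the Cauchy--Schwarz inequality, this gives
\begin{align} \label{eq:test}
    \frac{((g^k)^\top z)^2}{q_k} \leq \|z\|_{B_k}^2 \leq \|z\|_{B_l}^2 + \sum_{j=l}^{k-1} \frac{((y^j)^\top z)^2}{\tau_j}
    \qquad \forall z \in \R^n,\ 0 \leq l \leq k.
\end{align}
If $f$ is convex, then the predicted and the actual decrease are comparable:
\begin{align} \label{eq:convex}
    c_1 d_k \leq f(x^k) - f(x^{k+1}) \leq d_k.
\end{align}

\subsection{Nondegenerate minima}

Let $x^*$ be a local minimum of $f$ and $e(x) := f(x) - f(x^*)$. We say that $f$ has \emph{quadratic growth} if $e(x) \geq c\|x - x^*\|^2$ near $x^*$ for some $c > 0$. For Section \ref{sec:memory}, we only need that $f$ is sharp along one subspace and smooth along its complement:

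\begin{assum} \label{as:general}
There are a subspace $\V \subseteq \R^n$, with $\U := \V^\perp$, and a constant $L$ such that
\begin{align*}
    \|x - x^*\|^2 + \|P_\V (x - x^*)\| \leq L\, e(x), \qquad \|P_\U \nabla f(x)\| \leq L \|x - x^*\|
\end{align*}
for all $x$ near $x^*$, where the second inequality is only required if $\nabla f(x)$ exists.
\end{assum}

This holds for composite functions of the type studied in \cite{S2003}. Near a given point, these include maxima of smooth functions and smooth functions with $\ell_1$ or group-norm penalties. Below, $\partial f$ is the Clarke subdifferential \cite{C1990} and $\ri$ is the relative interior.

\begin{lemma} \label{lem:composite}
Assume that $e = \sigma \circ F$ near $x^*$, where $\sigma$ is finite and sublinear, $F$ is $\mathcal{C}^{1,1}$, and $F(x^*) = 0$. If $0 \in \ri \partial f(x^*)$ and $f$ has quadratic growth, then Assumption \ref{as:general} holds with $\V = \spn \partial f(x^*)$.
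\end{lemma}
\begin{proof}
By the chain rule, $\partial f(x) \subseteq DF(x)^\top \partial\sigma(0)$, with equality for $x = x^*$. So the distance of $\nabla f(x)$ to $\partial f(x^*) \subseteq \V$ is $O(\|x - x^*\|)$, which is the second inequality. Since $\partial f(x^*)$ contains a ball of $\V$ around $0$, say of radius $c$, we have
\begin{align*}
    e(x^* + h) = \max_{a \in \partial f(x^*)} a^\top h + O(\|h\|^2) \geq c \|P_\V h\| - O(\|h\|^2).
\end{align*}
Quadratic growth now yields the first inequality.
\end{proof}

For the analysis of the spectrum, we consider finitely many pieces:

\begin{assum} \label{as:max}
Near $x^*$, it holds $f = \max_{i \in I} f_i$ for $\mathcal{C}^{1,1}$-functions $f_i$, $i \in I = \{1,\dots,m\}$, with $f_i(x^*) = f(x^*)$. For $a_i := \nabla f_i(x^*)$, the space $\V := \spn\{a_i - a_1 : i \in I\}$ has dimension $r \geq 1$, and
\begin{enumerate}[label=(\alph*),nosep]
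    \item $0 \in \ri\conv\{a_i : i \in I\}$ and $f$ has quadratic growth,
    \item if $J \subseteq I$ and $0 \in \aff\{a_i : i \in J\}$, then $\spn\{a_i : i \in J\} = \V$.
\end{enumerate}
\end{assum}

All $a_i$ lie in $\V$ by (a) and are nonzero by (b). By Lemma \ref{lem:composite}, Assumption \ref{as:max} implies Assumption \ref{as:general}. If the $a_i$ are affinely independent, as in \cite{G2025}, then $r = m-1$ and (b) follows from (a), since only $J = I$ can occur. However, $m$ may also be much larger than $n+1$. For a smooth function plus the $\ell_1$-norm, (b) only excludes finitely many hyperplanes for the vector of multipliers of the zero components of $x^*$.

Condition (b) cannot be dropped. For the $\ell_1$-norm on $\R^2$ and $c_1 \leq 1/3$, the points $x^k = (-1/2)^k (1,1)^\top$ form a run with $H_0 = \id$. Here $\V = \R^2$, but $(1,-1)^\top$ is an eigenvector of every $H_k$ with eigenvalue $1$.

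From now on, $X$ is a closed ball around $x^*$ on which the above local properties hold and $e \leq 1$. Under Assumption \ref{as:max}, we make one more requirement. For each nonempty $J \subseteq I$ with $0 \notin \aff\{a_i : i \in J\}$, fix a vector $z_J$ with
\begin{align} \label{eq:zJ}
    a_i^\top z_J = 1 \qquad \forall i \in J.
\end{align}
(One can take $z_J = p/\|p\|^2$ for the shortest vector $p$ in the affine hull.) We choose $X$ so small that $\nabla f_i(x)^\top z_J \geq 1/2$ for all such $J$, all $i \in J$, and all $x \in X$.

\section{Memory of the BFGS update} \label{sec:memory}

In this section, we show that the update retains the information in old gradients. The idea is to remove the search direction from $H_k$ before comparing it with $H_{k+1}$. Define
\begin{align*}
    w^k := \frac{H_k g^k}{q_k} = -\frac{s^k}{d_k}, \qquad G_k := H_k - q_k [w^k].
\end{align*}
Then $G_k \succeq 0$ and $G_k g^k = 0$. For exact line searches, this matrix appears in the convergence theory of the DFP method (cf.\ \cite{PY1990}). The following lemma shows that for arbitrary steps, the oblique projections in \eqref{eq:H} disappear from its recursion.

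\begin{lemma} \label{lem:identity}
Every run satisfies
\begin{align}
    G_{k+1} &= G_k + \tau_k [w^k] - q_{k+1} [w^{k+1} - w^k], \label{eq:identity} \\
    q_{k+1} &= \frac{d_k^2}{\tau_k^2} \|g^{k+1}\|_{G_k}^2 + \frac{(\tau_k - d_k)^2}{\tau_k}. \label{eq:q}
\end{align}
\end{lemma}
\begin{proof}
We omit the index $k$ and write $+$ for $k+1$. Let $\mu := d/\tau$, $z := \mu G g^+ = \mu G y$, and $Q := \mu^2 \|g^+\|_G^2$. Then $s = -\mu\tau w$ and
\begin{align*}
    g^\top w = 1, \qquad (g^+)^\top w = 1 - 1/\mu, \qquad g^\top z = 0, \qquad (g^+)^\top z = Q/\mu.
\end{align*}
The matrix $\id - sy^\top/\tau = \id + \mu w y^\top$ maps $w$ to zero, so we may replace $H$ by $G$ on the right-hand side of \eqref{eq:H}. This gives
\begin{align} \label{eq:expand}
    H_+ = G + wz^\top + zw^\top + (Q + \mu^2\tau)[w].
\end{align}
By the secant equation $H_+ y = s$, we obtain
\begin{align*}
    q_+ w^+ = H_+ g + s = z + (Q + \mu(\mu-1)\tau) w.
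\end{align*}
Taking the inner product with $g^+$ yields $q_+ = Q + (\mu-1)^2\tau$, which is \eqref{eq:q}. For $\delta := w^+ - w$, it follows that $z = q_+\delta - (\mu-1)\tau w$. Inserting this into \eqref{eq:expand} shows that
\begin{align*}
    H_+ = G + q_+ (w\delta^\top + \delta w^\top) + (q_+ + \tau)[w].
\end{align*}
Subtracting $q_+[w + \delta]$ gives \eqref{eq:identity}.
\end{proof}

Dropping the last term in \eqref{eq:identity} leads to
\begin{align} \label{eq:memory}
    G_k \preceq G_j + \sum_{i=j}^{k-1} \tau_i [w^i] \qquad \forall\, 0 \leq j \leq k.
\end{align}
Since $G_j g^j = 0$, the size of $G_k$ on an old gradient $g^j$ is controlled by the steps taken after iteration $j$, no matter how large or ill-conditioned $H_j$ was.

To make this quantitative, consider a run with $x^k \in X$ for all $k$, which we call a \emph{run in $X$}. Let $e_k := e(x^k)$, $e_{-1} := 1$, and
\begin{align*}
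    \kappa_k := \frac{e_k}{d_k}, \qquad \Lambda_k := 1 + \sum_{j=0}^k \kappa_j^2.
\end{align*}
Thus $1/\kappa_k$ is the predicted relative decrease of the error. By \eqref{eq:wolfe}, $(e_k)_k$ is positive and decreasing, and $\kappa_k \geq c_1$. We write $a \lesssim b$ if $a \leq Cb$ for a constant $C$ that only depends on $f$, $X$, $c_1$, $c_2$, $\|H_0\|$, and $\|H_0^{-1}\|$. For example, $k + 1 \lesssim \sum_{j \leq k} \kappa_j \lesssim \Lambda_k$.

\begin{lemma} \label{lem:estimates}
Under Assumption \ref{as:general}, every run in $X$ satisfies the following for $0 \leq j \leq k$.
\begin{enumerate}[label=(\alph*),nosep]
    \item $\|B_k\| \lesssim \Lambda_k / e_{k-1}$ and $\|P_\U B_k P_\U\| \lesssim \Lambda_k$.
    \item For $K_k := G_k + e_k [w^k] \succeq G_k$, it holds $\|K_k\| \lesssim \Lambda_k$ and $\|g^j\|_{K_k}^2 \lesssim \Lambda_k e_j$.
    \item $q_{k+1} \lesssim \|g^{k+1}\|_{G_k}^2 + e_k$.
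\end{enumerate}
\end{lemma}
\begin{proof}
Assumption \ref{as:general} and $e_{i+1} \leq e_i$ imply
\begin{align} \label{eq:sizes}
    \|s^i\|^2 \lesssim e_i, \qquad \|P_\V s^i\| \lesssim e_i, \qquad \|g^i\| \lesssim 1, \qquad \|P_\U g^i\|^2 \lesssim e_i.
\end{align}
Splitting inner products along $\V$ and $\U$, we get $|(g^j)^\top s^i| \lesssim e_i + \sqrt{e_i e_j}$ for all $i$ and $j$. Hence
\begin{align} \label{eq:sizes2}
    \tau_i \lesssim e_i, \qquad e_i \|w^i\|^2 \lesssim \kappa_i^2, \qquad e_i ((g^j)^\top w^i)^2 \lesssim \kappa_i^2 e_j \quad \text{for } j \leq i.
\end{align}
\textbf{(a)} By \eqref{eq:wolfe} and \eqref{eq:sizes}, we have $\|y^i\|^2/\tau_i \lesssim \kappa_i/e_i$ and $\|P_\U y^i\|^2/\tau_i \lesssim \kappa_i$. Both claims follow from \eqref{eq:test} with $l = 0$. \\
\textbf{(b)} By \eqref{eq:memory} and $\tau_i \lesssim e_i$, it holds $K_k \preceq G_j + C\sum_{i=j}^k e_i [w^i]$. For the first claim, take $j = 0$ and use $G_0 \preceq H_0$ and \eqref{eq:sizes2}. For the second, evaluate both sides at $g^j$ and use $G_j g^j = 0$ and \eqref{eq:sizes2}. \\
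\textbf{(c)} This follows from \eqref{eq:q}, since $d_k \lesssim \tau_k \lesssim e_k$.
\end{proof}

These estimates describe the entire matrix, up to a term for the current gradient:

\begin{theorem} \label{thm:bundle}
Let Assumption \ref{as:general} hold. For a run in $X$, let $M_k := \id + \sum_{j=0}^k [g^j]/e_j$. Then
\begin{align*}
    \frac{1}{C\Lambda_k^2}\, M_k \ \preceq\ H_k^{-1} + \frac{[g^k]}{e_k} \ \preceq\ C\Lambda_k^{1/2} M_k \qquad \forall k \geq 0,
\end{align*}
where $C$ only depends on $f$, $X$, $c_1$, $c_2$, $\|H_0\|$, and $\|H_0^{-1}\|$.
\end{theorem}
\begin{proof}
The upper bound follows from \eqref{eq:B}, $\kappa_j \leq \Lambda_k^{1/2}$, and
\begin{align*}
    \frac{[y^j]}{\tau_j} \preceq \frac{2\kappa_j}{1-c_2} \Big( \frac{[g^j]}{e_j} + \frac{[g^{j+1}]}{e_{j+1}} \Big).
\end{align*}
For the lower bound, the Sherman--Morrison formula gives
\begin{align*}
    \Big(B_k + \frac{[g^k]}{e_k}\Big)^{-1} = G_k + \frac{q_k e_k}{q_k + e_k}[w^k] \preceq K_k.
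\end{align*}
By Lemma \ref{lem:estimates}(b), $\tr(M_k^{1/2} K_k M_k^{1/2}) = \tr K_k + \sum_{j \leq k} \|g^j\|_{K_k}^2/e_j \lesssim \Lambda_k^2$. So $K_k \preceq C\Lambda_k^2 M_k^{-1}$, and inversion yields the claim.
\end{proof}

\section{Splitting of the spectrum} \label{sec:spectrum}

By the previous section, the matrix becomes small on the span of the recent gradients. It remains to show that these gradients fill $\V$. Let Assumption \ref{as:max} hold and consider a run in $X$. For each $k$, choose an index $i$ with $f_i(x^k) = f(x^k)$ and set $a^k := a_i$. Since $f - f_i$ has a minimum at $x^k$, it holds $g^k = \nabla f_i(x^k)$, so
\begin{align} \label{eq:ga}
    \|g^k - a^k\|^2 \lesssim e_k.
\end{align}
Together with Lemma \ref{lem:estimates}(b), this implies
\begin{align} \label{eq:aG}
    \|a^j\|_{G_k}^2 \lesssim \Lambda_k e_j \qquad \forall\, 0 \leq j \leq k.
\end{align}
We call a set $\{l,\dots,k\}$ of iterations \emph{complete} if $0 \in \aff\{a^l,\dots,a^k\}$. If the $a_i$ are affinely independent, this means that every piece is visited. The next lemma limits the progress that is possible during an incomplete set of iterations. Its proof plays the memory estimate against a test vector on which all visited gradients agree. The use of such vectors to filter out jumps of the gradient is taken from \cite{X2026}.

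\begin{lemma} \label{lem:explore}
Let Assumption \ref{as:max} hold and consider a run in $X$. If $0 \leq l \leq k - r$ and $\{l,\dots,k\}$ is not complete, then $e_{l-1} \lesssim \Lambda_k^2\, e_{k-r}$.
\end{lemma}
\begin{proof}
\textbf{Part 1:} The $r+1$ nonzero vectors $a^{k-r},\dots,a^k \in \V$ are linearly dependent. So there is some $j \in \{k-r+1,\dots,k\}$ such that $a^j$ is a linear combination of $a^{k-r},\dots,a^{j-1}$. As there are only finitely many $a_i$, the coefficients can be bounded by a constant that only depends on $f$. By \eqref{eq:aG}, $\|a^j\|_{G_{j-1}}^2 \lesssim \Lambda_k e_{k-r}$. By \eqref{eq:ga} and $\|G_{j-1}\| \lesssim \Lambda_k$, the same bound holds for $g^j$ in place of $a^j$. Lemma \ref{lem:estimates}(c) gives
\begin{align*}
    q_j \lesssim \Lambda_k e_{k-r}.
\end{align*}
\textbf{Part 2:} Let $J$ be the set of indices chosen in iterations $l,\dots,k$, and let $z = z_J$ be as in \eqref{eq:zJ}. For $l \leq i < k$, we have $(a^{i+1} - a^i)^\top z = 0$, so $((y^i)^\top z)^2/\tau_i \lesssim \kappa_i$ by \eqref{eq:ga}. Since $(g^j)^\top z \geq 1/2$, it follows from \eqref{eq:test} and Lemma \ref{lem:estimates}(a) that
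\begin{align*}
    \frac{1}{4q_j} \leq \|z\|_{B_j}^2 \lesssim \frac{\Lambda_l}{e_{l-1}} + \sum_{i=l}^{j-1} \kappa_i \lesssim \frac{\Lambda_k}{e_{l-1}}.
\end{align*}
Multiplying the two estimates proves the claim.
\end{proof}

For affinely independent $a_i$, $l = 0$, and $k = m-1$, the lemma says that the first $m$ iterates visit all pieces if $\Lambda_{m-1}^2 e_0$ is small. This is the exploration property from \cite{G2025}, Theorem 2. The lemma shows that exploration also recurs later in the run, when $H_k$ is already nearly singular. This gives bounds for all eigenvalues. Let $\W_k$ be the span of orthonormal eigenvectors of $H_k$ for $\lambda_1^k,\dots,\lambda_r^k$. If $r = n$, statements about $\lambda_{r+1}^k$ are void.

\begin{theorem} \label{thm:bounds}
Let Assumption \ref{as:max} hold. For every run in $X$ and every $k \geq r+1$, it holds
\begin{gather}
    \frac{e_{k-1}}{\Lambda_k} \lesssim \lambda_1^k \leq \lambda_r^k \leq \|P_\V H_k P_\V\| \lesssim \Lambda_k^4\, e_{k-r-1}, \label{eq:small} \\
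    \frac{1}{\Lambda_k} \lesssim \lambda_{r+1}^k, \qquad \lambda_n^k \lesssim \Lambda_k^4\, \frac{e_{k-r-1}}{e_k}, \label{eq:large} \\
    \|P_{\W_k} - P_\V\|^2 \lesssim \Lambda_k^5\, e_{k-r-1}. \label{eq:angle}
\end{gather}
\end{theorem}
\begin{proof}
\textbf{Part 1:} We first show that
\begin{align} \label{eq:GV}
    \|P_\V G_k P_\V\| \lesssim \Lambda_k^3\, e_{k-r} \qquad \forall k \geq r.
\end{align}
If $\{0,\dots,k\}$ is not complete, then $1 \lesssim \Lambda_k^2 e_{k-r}$ by Lemma \ref{lem:explore}, and \eqref{eq:GV} follows from $\|G_k\| \lesssim \Lambda_k$. Otherwise, let $l$ be the largest index for which $\{l,\dots,k\}$ is complete. Then $e_l \lesssim \Lambda_k^2 e_{k-r}$. This is trivial for $l \geq k-r$, and follows from Lemma \ref{lem:explore} for $\{l+1,\dots,k\}$ if $l < k-r$. By Assumption \ref{as:max}(b), every unit vector in $\V$ is a linear combination of $r$ of the vectors $a^l,\dots,a^k$, with coefficients bounded in terms of $f$. So \eqref{eq:GV} follows from \eqref{eq:aG}. \\
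\textbf{Part 2:} Let $k \geq r+1$. Split $g^k$ along $\V$ and $\U$. Lemma \ref{lem:estimates}(b) and (c), \eqref{eq:sizes}, and \eqref{eq:GV} for $k-1$ yield $q_k \lesssim \Lambda_k^3 e_{k-r-1}$. By \eqref{eq:sizes}, we also have $\|P_\V w^k\|^2 \lesssim \Lambda_k$ and $\|w^k\|^2 \lesssim \Lambda_k/e_k$. Since $H_k = G_k + q_k[w^k]$, this proves the upper bounds for $\|P_\V H_k P_\V\|$ and $\lambda_n^k$. \\
\textbf{Part 3:} The Courant--Fischer theorem gives $\lambda_r^k \leq \|P_\V H_k P_\V\|$ and $1/\lambda_{r+1}^k \leq \|P_\U B_k P_\U\|$. The lower bounds in \eqref{eq:small} and \eqref{eq:large} now follow from Lemma \ref{lem:estimates}(a). For \eqref{eq:angle} we may assume $r < n$. Every unit vector $v \in \V$ satisfies
\begin{align*}
    \lambda_{r+1}^k \|(\id - P_{\W_k})v\|^2 \leq \|v\|_{H_k}^2 \lesssim \Lambda_k^4\, e_{k-r-1}.
\end{align*}
Since $\dim\W_k = \dim\V$, it holds $\|P_{\W_k} - P_\V\| = \|(\id - P_{\W_k})P_\V\|$, and \eqref{eq:angle} follows.
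\end{proof}

The theorem shows a spectral gap at the correct position as soon as $\Lambda_k^5 e_{k-r-1}$ is small. For example, assume that $f$ is convex and that the ratios $e_{k+1}/e_k$ lie in a compact subset of $(0,1)$. Then $\Lambda_k = O(k)$ by \eqref{eq:convex}, so there are $c, C > 0$ such that, for large $k$,
\begin{align} \label{eq:Qlinear}
    \lambda_1^k,\dots,\lambda_r^k \in [c\, e_k/k,\ Ck^4 e_k], \qquad \lambda_{r+1}^k,\dots,\lambda_n^k \in [c/k,\ Ck^4].
\end{align}
A uniform bound for the ratios is a strong requirement, since runs may contain occasional steps with very little decrease. Our main result says exactly which of these steps can be tolerated:

\begin{theorem} \label{thm:main}
Let Assumption \ref{as:max} hold and consider a run with $x^k \to x^*$ and $e_k^{1/k} \to \rho \in (0,1)$. Then the following are equivalent:
\begin{enumerate}[label=(\roman*),nosep]
    \item $d_k^{1/k} \to \rho$.
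    \item $(\lambda_j^k)^{1/k} \to \rho$ for $j \leq r$, and $(\lambda_j^k)^{1/k} \to 1$ for $j > r$.
\end{enumerate}
If they hold, then so do the following statements:
\begin{enumerate}[label=(\alph*),nosep]
    \item $\limsup_k \|P_{\W_k} - P_\V\|^{1/k} \leq \sqrt\rho$ and $\limsup_k \|H_k P_\V\|^{1/k} \leq \sqrt\rho$.
    \item For every $\vartheta \in (0,1)$ and all large $k$, the set $\{\lceil \vartheta k \rceil,\dots,k\}$ is complete.
    \item $\big(\prod_{j<k} t_j d_j/\tau_j\big)^{1/k} \to \rho^r$.
\end{enumerate}
\end{theorem}
\begin{proof}
None of the statements is affected by discarding finitely many iterations, so we may assume that the run lies in $X$.

If (i) holds, then $\kappa_k^{1/k} \to 1$ and hence $\Lambda_k^{1/k} \to 1$. Statement (ii) follows from \eqref{eq:small} and \eqref{eq:large}. Statement (a) follows from Theorem \ref{thm:bounds} and $\|H_k P_\V\|^2 \leq \lambda_n^k \|P_\V H_k P_\V\|$. If (b) failed for infinitely many $k$, then taking $k$-th roots in Lemma \ref{lem:explore} would give $\rho^\vartheta \leq \rho$, which is false. By \eqref{eq:B}, the product in (c) equals $\det H_k/\det H_0$, so (c) follows from (ii).

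Conversely, if (ii) holds, then $(\det H_{k+1}/\det H_k)^{1/k} \to 1$. By \eqref{eq:wolfe} and \eqref{eq:B},
\begin{align*}
    (1-c_2)\, \lambda_1^k \|g^k\|^2\, \frac{\det H_{k+1}}{\det H_k} \leq d_k \leq \frac{e_k}{c_1}.
\end{align*}
Since all $a_i$ are nonzero, \eqref{eq:ga} shows that $\liminf_k \|g^k\| > 0$. Taking $k$-th roots gives (i).
\end{proof}

\begin{remark}
Statement (c) expresses the rate through the line search. If $\gamma$ is the limiting geometric mean of the numbers $t_j d_j/\tau_j$, then $\rho = \gamma^{1/r}$. The exponent involves $\dim\V$ and not $n$. In particular, $\dim\V$ can be recovered from scalar data of the run.
\end{remark}

\section{Criticality from a linear rate} \label{sec:critical}

In Theorem \ref{thm:main}, we assumed that the run converges to $x^*$. We now show that for strongly convex pieces, this also follows from the rate. In this section, $f = \max_{i \in I} f_i$ on all of $\R^n$ with $\mathcal{C}^{1,1}$-functions $f_i$, and $I(x) := \{i \in I : f_i(x) = f(x)\}$. The following lemma reaches the conclusion of \cite{G2025}, Lemma 4, without assumptions on $(H_k)_k$. It ends with a comparison of norm and determinant in the manner of \cite{P1976}.

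\begin{lemma} \label{lem:affine}
If the iterates of a run converge R-linearly to some $\bar x$ and $d_k^{1/k} \to \rho \in (0,1)$, then $0 \in \aff\{\nabla f_i(\bar x) : i \in I(\bar x)\}$.
\end{lemma}
\begin{proof}
Otherwise, there is some $z$ with $\nabla f_i(\bar x)^\top z = 1$ for all $i \in I(\bar x)$. Choose $\theta \in (\sqrt\rho,1)$ with $\|x^k - \bar x\| = O(\theta^k)$. Since $I(x^k) \subseteq I(\bar x)$ for large $k$, we have $(g^k)^\top z = 1 + O(\theta^k)$ and $(y^k)^\top z = O(\theta^k)$. By \eqref{eq:wolfe} and \eqref{eq:test}, it follows that $1/q_k \leq (\theta^2/\rho)^{k + o(k)}$. So \eqref{eq:B} gives $\det B_{k+1}/\det B_k \geq \theta^{-2k + o(k)}$, and $\log\det B_k$ grows at least quadratically in $k$. On the other hand, the gradients are bounded, so $\|B_k\| \leq \rho^{-k + o(k)}$ by \eqref{eq:test}. Thus $\log\det B_k$ grows at most linearly, which is a contradiction.
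\end{proof}

The next theorem covers the test functions that were used in \cite{G2025} to motivate Behavior (B1).

\begin{theorem} \label{thm:convex}
Let Assumption \ref{as:max} hold, with strongly convex $f_i$ and affinely independent $a_i$. There is a neighborhood $N$ of $x^*$ such that for every run with $x^0 \in N$, arbitrary $H_0$, and
\begin{align*}
    (f(x^k) - f(x^{k+1}))^{1/k} \to \rho \in (0,1),
\end{align*}
it holds $x^k \to x^*$, and statements (ii) and (a)--(c) of Theorem \ref{thm:main} are true with $r = m-1$. In particular, every piece is visited infinitely often and $H_k v \to 0$ for all $v \in \V$.
\end{theorem}
\begin{proof}
\textbf{Part 1:} We argue as in \cite{G2025}, Lemma 5. Let $\alpha \in \R^m$ be the positive vector with $\sum_i \alpha_i a_i = 0$ and $\sum_i \alpha_i = 1$. For $x$ near $x^*$, the linear map $\beta \mapsto (\sum_i \beta_i \nabla f_i(x), \sum_i \beta_i)$ is injective, with smallest singular value bounded away from zero. So if it maps $\beta$ to $(0,1)$, then $\beta = \alpha + O(\|x - x^*\|)$ is positive. Hence, near $x^*$, the condition $0 \in \aff\{\nabla f_i(x) : i \in I(x)\}$ implies $0 \in \partial f(x)$, i.e., $x = x^*$. By strong convexity, this implication holds on $N := \{x : e(x) < \delta\}$ for small $\delta > 0$. \\
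\textbf{Part 2:} By \eqref{eq:convex}, $d_k^{1/k} \to \rho$. If $\nu > 0$ is a modulus of strong convexity of $f$, then $0 \geq f(x^{k+1}) - f(x^k) \geq -d_k + \frac{\nu}{2}\|s^k\|^2$. So $(x^k)_k$ converges R-linearly, and its limit lies in $N$. By Lemma \ref{lem:affine} and Part 1, the limit is $x^*$. Finally, $e_k = \sum_{j \geq k} (f(x^j) - f(x^{j+1}))$ implies $e_k^{1/k} \to \rho$, so Theorem \ref{thm:main} applies.
\end{proof}

Some restriction on the initial point is natural here: the polyhedral example in \cite{X2026} converges linearly to a non-critical point at which zero lies in the affine hull of the active gradients.

\section{An additional vanishing eigenvalue} \label{sec:example}

The only part of Behavior (B1) that is missing in Theorem \ref{thm:convex} is the existence of constant bounds for $\lambda_{r+1}^k,\dots,\lambda_n^k$. In this section, we show that it can fail and that the bound $c/k$ in \eqref{eq:Qlinear} is optimal. Consider
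\begin{align} \label{eq:example}
    f : \R^3 \to \R, \qquad x \mapsto \tfrac12 (x_1^2 + x_2^2) + \big| x_3 + \tfrac12 x_1 x_2 \big|.
\end{align}
This is the maximum of the convex quadratics $f_\pm(x) = \frac12(x_1^2 + x_2^2) \pm (x_3 + \frac12 x_1x_2)$. Since $f(x) \geq \frac14(x_1^2 + x_2^2) + |x_3|$, Assumption \ref{as:max} holds with $x^* = 0$, where $\V$ is the $x_3$-axis and $r = 1$.

Our run approaches a self-similar run in the plane $x_2 = 0$, while the entry $(B_k)_{22}$ grows by an almost constant amount in each step. Its existence will follow from the next lemma, which combines two standard tools: a formal invariant curve and the Lyapunov--Perron method.

\begin{lemma} \label{lem:orbit}
Let $\Psi$ and $\varphi$ be smooth near $(0,0) \in \R^p \times \R$, with values in $\R^p$ and $\R$, such that $\Psi(0,0) = 0$ and $\varphi_0 := \varphi(0,0) > 0$. Assume that $1$ is not an eigenvalue of $A := D_z\Psi(0,0)$ and that all eigenvalues of modulus $1$ are simple. Then the map
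\begin{align} \label{eq:map}
    (z,\eps) \mapsto (z^+,\eps^+) = \Big(\Psi(z,\eps),\ \frac{\eps}{1 + \eps\varphi(z,\eps)}\Big)
\end{align}
has an orbit $(z_k,\eps_k)_k$ with $\eps_k > 0$, $k\eps_k \to 1/\varphi_0$, and $z_k = O(1/k)$.
\end{lemma}
\begin{proof}
Let $N \geq 1$ be an integer, to be chosen later. There is a polynomial $Z(\eps) = \sum_{j=1}^{N+1} Z_j\eps^j$ such that $z = Z(\eps)$ implies $z^+ - Z(\eps^+) = O(\eps^{N+2})$. Indeed, the coefficient of $\eps^j$ in this difference is $(A - \id)Z_j$ plus terms that only depend on $Z_1,\dots,Z_{j-1}$. In the variable $\zeta = z - Z(\eps)$, we get $\zeta^+ = A\zeta + R(\zeta,\eps)$ with
\begin{align*}
    \|R(\zeta,\eps)\| \leq C_0(\|\zeta\| + |\eps|)\|\zeta\| + O(|\eps|^{N+2})
\end{align*}
near $(0,0)$. The neighborhood and the last term depend on $N$. The constant $C_0$ does not, because $Z_1$ is independent of $N$ and $D_z\eps^+ = O(\eps^2)$.

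For large $k_0$, let $\mathcal{K}$ be the set of sequences $(\zeta_k)_{k \geq k_0}$ with $\|\zeta_k\| \leq k^{-N}$. Given such a sequence, define $\eps_{k_0} := 2/(\varphi_0k_0)$ and
\begin{align} \label{eq:eps}
    1/\eps_{k+1} := 1/\eps_k + \varphi(\zeta_k + Z(\eps_k),\eps_k).
\end{align}
By induction, $0 < \eps_k \leq 2/(\varphi_0k)$. So $R_k := R(\zeta_k,\eps_k)$ satisfies $\|R_k\| \leq C_1k^{-N-1}$ with $C_1$ independent of $N$, provided that $k_0$ is large in terms of $N$. Let $\Pi$ be the spectral projection of $A$ for the eigenvalues of modulus less than $1$. On the range of $\id - \Pi$, the matrix $A$ is invertible, and $\|A^{-j}(\id - \Pi)\| \leq C_2$ for all $j \geq 0$. The sequence
\begin{align*}
    \zeta_k' := \sum_{j=k_0}^{k-1} A^{k-1-j}\Pi R_j - \sum_{j=k}^\infty A^{k-1-j}(\id - \Pi)R_j
\end{align*}
solves $\zeta_{k+1}' = A\zeta_k' + R_k$. Since $A^j\Pi$ decays geometrically and $k/j \leq k-j+1$ for $1 \leq j \leq k$, the first sum is $O(k^{-N-1})$, uniformly in $k_0$. The second sum has norm at most $C_1C_2(k^{-N}/N + k^{-N-1})$. So if we fix $N \geq 2C_1C_2$ and then choose $k_0$ large, $\zeta \mapsto \zeta'$ maps $\mathcal{K}$ into itself.

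In the product topology, $\mathcal{K}$ is compact and convex. The map is continuous, since each $R_j$ depends continuously on finitely many entries and the series converge uniformly. By the Schauder--Tychonoff theorem, it has a fixed point, which corresponds to an orbit of \eqref{eq:map} with $z_k = O(1/k)$. Finally, \eqref{eq:eps} implies $k\eps_k \to 1/\varphi_0$.
\end{proof}

\begin{theorem} \label{thm:example}
Let $c_1 \leq 1/2$. For the function \eqref{eq:example}, there is a run with exact line searches such that $x^k \to 0$,
\begin{align*}
    e_{k+1}/e_k \to 1/4, \qquad \text{and} \qquad k\lambda_2^k \to 3/2.
\end{align*}
\end{theorem}
\begin{proof}
\textbf{Part 1:} We first remove the scale. For $\gamma > 0$, the matrix $S_\gamma := \diag(\gamma,-\gamma,-\gamma^2)$ satisfies $f_\pm(S_\gamma x) = \gamma^2 f_\mp(x)$. Hence
\begin{align} \label{eq:symmetry}
    (x,H) \mapsto (S_\gamma x,\ \gamma^{-2}S_\gamma HS_\gamma)
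\end{align}
commutes with BFGS steps. We parameterize pairs $(x,H)$ with $x_1 = 2$ by
\begin{gather*}
    x = (2,\ \beta_0 + 2\beta_1 + \beta_2v,\ v)^\top, \qquad H = T\hat HT^\top + \diag(0,\eps,0), \\
    T := \begin{pmatrix} 1 & 0 \\ \beta_1 & \beta_2 \\ 0 & 1 \end{pmatrix}, \qquad
    \hat H := h\,[(1,-2)^\top] + \frac{\eta}{(2+\xi)^2}\,[(1,\xi)^\top].
\end{gather*}
Then $z = (\beta_0,\beta_1,\beta_2,\xi,v,h,\eta)$ and $\eps$ are analytic coordinates near
\begin{align*}
    z^* := (0,0,0,1,\tfrac45,\tfrac13,12), \qquad \eps = 0.
\end{align*}
The matrix $H$ is positive definite if and only if $\eps > 0$, and then $(H^{-1})_{22} = 1/\eps$.

Let $\Phi$ be the following map. Set $g := \nabla f_+(x)$, minimize $f_-$ along $x - tHg$ to obtain $x^+$, update $H$ by \eqref{eq:H} with $g^+ := \nabla f_-(x^+)$, and apply \eqref{eq:symmetry} with $\gamma = 2/x_1^+$. At $(z^*,0)$, we have $Hg = (4,0,4)^\top$, $t = 1/4$, and
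\begin{gather*}
    x = (2,0,\tfrac45)^\top, \qquad x^+ = (1,0,-\tfrac15)^\top, \qquad g = (2,1,1)^\top, \qquad g^+ = (1,-\tfrac12,-1)^\top, \\
    q = 12, \qquad d = \tau = 3, \qquad f(x) = \tfrac{14}{5}, \qquad f(x^+) = \tfrac{7}{10}.
\end{gather*}
So $\Phi$ is analytic near $(z^*,0)$. In a neighborhood of this point, only $f_+$ is active at $x$ and only $f_-$ is active at $x^+$. By convexity, the step is an exact line search for $f$. It satisfies \eqref{eq:wolfe}, since $\tau = d$ and $(f(x) - f(x^+))/d$ is close to $7/10$.

The transformation \eqref{eq:symmetry} does not change $(H^{-1})_{22}$. So \eqref{eq:B} gives
\begin{align*}
    \eps^+ = \frac{\eps}{1 + \eps\varphi}, \qquad \varphi := \frac{y_2^2}{\tau} - \frac{g_2^2}{q}, \qquad \varphi(z^*,0) = \frac34 - \frac1{12} = \frac23,
\end{align*}
first for $\eps > 0$ and then, by analyticity, for all small $\eps$. Thus $\Phi$ has the form \eqref{eq:map}. \\
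\textbf{Part 2:} To compute the derivative with respect to $z$, let $\eps = 0$. Then $x^+$ stays in the plane $x_2 = \beta_0 + \beta_1x_1 + \beta_2x_3$, and the range of the updated matrix is still the range of $T$. So $\beta$ is only changed by \eqref{eq:symmetry}:
\begin{align} \label{eq:beta}
    \beta^+ = (-\gamma\beta_0,\ -\beta_1,\ \beta_2/\gamma).
\end{align}
If also $\beta = 0$, then we have a BFGS step for $\frac12x_1^2 + |x_3|$ with the matrix $\hat H$. It starts in $(2,v)$ along a direction of slope $\xi$, and $G = h[(1,-2)^\top]$. The new gradient is orthogonal to $(1,\xi)$, so it equals $(\xi,-1)$, and
\begin{align*}
    s = (\xi-2)(1,\xi)^\top, \qquad y = (\xi-2,-2)^\top, \qquad \tau = d = 4 - \xi^2.
\end{align*}
By the secant equation, the next direction is orthogonal to $y$, so it has slope $(\xi-2)/2$. By \eqref{eq:q}, $q_+ = h(2+\xi)^2$. Since $\tau = d$, the proof of Lemma \ref{lem:identity} shows that $q_+(w^+ - w) = Gg^+$. As $G$ has rank one, \eqref{eq:identity} reduces to $G_+ = [s]/\tau$. Applying \eqref{eq:symmetry} with $\gamma = 2/\xi$ yields
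\begin{align} \label{eq:planar}
    \xi^+ = \frac{2-\xi}{\xi}, \quad
    v^+ = -\frac{4(v + \xi(\xi-2))}{\xi^2}, \quad
    h^+ = \frac{2-\xi}{2+\xi}, \quad
    \eta^+ = \frac{4h(2+\xi)^2}{\xi^2}.
\end{align}
By \eqref{eq:beta} and \eqref{eq:planar}, $(z^*,0)$ is a fixed point of $\Phi$, and $D_zz^+$ is triangular at this point, with diagonal
\begin{align*}
    -2,\quad -1,\quad \tfrac12,\quad -2,\quad -4,\quad 0,\quad 0.
\end{align*}
By Lemma \ref{lem:orbit}, $\Phi$ has an orbit with $\eps_k > 0$, $k\eps_k \to 3/2$, and $z_k = z^* + O(1/k)$. \\
\textbf{Part 3:} Discarding finitely many terms and undoing the transformations \eqref{eq:symmetry} turns this orbit into a run. By Part 1, $e_{k+1}/e_k \to 1/4$ and $x_1^{k+1}/x_1^k \to 1/2$. The transformations do not change $H_{11}$, $|H_{12}|$, or $H_{22}$, so
\begin{align*}
    (H_k)_{11} \to \tfrac53, \quad (H_k)_{12} = O(k^{-1}), \quad (H_k)_{22} = \eps_k + O(k^{-2}), \quad (H_k)_{33} = O((x_1^k)^2).
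\end{align*}
By interlacing, $\lambda_2^k$ is at least the smaller eigenvalue of the upper left $2 \times 2$ block, which is $\eps_k + O(k^{-2})$. It is at most the larger eigenvalue of the lower right block, which is bounded by $(H_k)_{22} + (H_k)_{33} = \eps_k + O(k^{-2})$. Hence $k\lambda_2^k \to 3/2$.
\end{proof}

In this run, two eigenvalues vanish although $\dim\V = 1$. Any positive lower bound as in (B1.4) holds for only finitely many $k$, and the span of the eigenvectors of \emph{all} vanishing eigenvalues does not converge to $\V$. By Theorem \ref{thm:main}, the eigenvector of the \emph{exponentially} vanishing eigenvalue does identify $\V$.

\section{Discussion and outlook} \label{sec:outlook}

We bounded all eigenvalues of the BFGS matrix near a nondegenerate nonsmooth minimum in terms of the errors and the predicted decreases. For runs with a linear rate, this gave a necessary and sufficient condition for the spectrum to split as observed in \cite{LO2013,G2025}, provided that constant bounds are replaced by subexponential ones. Theorem \ref{thm:example} shows that this replacement is unavoidable. The following questions remain open.

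\begin{itemize}
    \item The challenge in \cite{LO2013} is posed for random initial data and a bisection line search. Theorem \ref{thm:example} uses special initial data and exact line searches, so it does not refute the probabilistic statement. By Theorem \ref{thm:convex}, a local probabilistic version of our results for strongly convex pieces would follow from the almost sure existence of a finite, negative limit of $k^{-1}\log(f(x^k) - f(x^{k+1}))$. We have not proven this.
    \item The lower bound for $\lambda_{r+1}^k$ in \eqref{eq:Qlinear} is optimal, but we do not expect the same for the factors $k^4$. We do not know whether $\lambda_n^k$ can be unbounded in the situation of \eqref{eq:Qlinear}.
    \item Theorem \ref{thm:bundle} also applies to functions that are not piecewise differentiable, such as group norms. For these, what is missing is a replacement for Lemma \ref{lem:explore}. It cannot hold for every run, since for the Euclidean norm and $H_0 = \id$, all gradients lie on one line.
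\end{itemize}

\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}

\bibitem{LO2013} A.~S. Lewis and M.~L. Overton. Nonsmooth optimization via quasi-Newton methods. \emph{Math. Program.} 141 (2013), 135--163.

\bibitem{L2002} A.~S. Lewis. Active sets, nonsmoothness, and sensitivity. \emph{SIAM J. Optim.} 13 (2002), 702--725.

\bibitem{LZ2015} A.~S. Lewis and S. Zhang. Nonsmoothness and a variable metric method. \emph{J. Optim. Theory Appl.} 165 (2015), 151--171.

\bibitem{XW2017} Y. Xie and A. W\"achter. On the convergence of BFGS on a class of piecewise linear non-smooth functions. arXiv:1712.08571 (2017).

\bibitem{GL2018} J. Guo and A.~S. Lewis. Nonsmooth variants of Powell's BFGS convergence theorem. \emph{SIAM J. Optim.} 28 (2018), 1301--1311.

\bibitem{X2026} Y. Xie. BFGS on convex nonsmooth functions: convergence and failure. arXiv:2611.39599 (2026).

\bibitem{C2026} Y. Chen. Arbitrarily slow linear convergence of nonsmooth BFGS despite identical local variational data. arXiv:2612.20730 (2026).

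\bibitem{G2025} B. Gebken. Technical results on the convergence of quasi-Newton methods for nonsmooth optimization. arXiv:2511.03296 (2025).

\bibitem{P1976} M.~J.~D. Powell. Some global convergence properties of a variable metric algorithm for minimization without exact line searches. In \emph{Nonlinear Programming}, SIAM-AMS Proc. 9 (1976), 53--72.

\bibitem{BN1989} R.~H. Byrd and J. Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. \emph{SIAM J. Numer. Anal.} 26 (1989), 727--739.

\bibitem{NW2006} J. Nocedal and S.~J. Wright. \emph{Numerical Optimization}, 2nd edition. Springer (2006).

\bibitem{S2003} A. Shapiro. On a class of nonsmooth composite functions. \emph{Math. Oper. Res.} 28 (2003), 677--692.

\bibitem{C1990} F.~H. Clarke. \emph{Optimization and Nonsmooth Analysis}. SIAM (1990).

\bibitem{PY1990} D. Pu and W. Yu. On the convergence property of the DFP algorithm. \emph{Ann. Oper. Res.} 24 (1990), 175--184.

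\end{thebibliography}

\end{document}
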